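\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cms}{\mathsf{CMS}}
\newcommand{\cs}{\mathsf{CS}}
\newcommand{\lazy}{\mathsf{LazySketch}}
\newcommand{\lazycms}{\mathsf{LazyCMS}}
\newcommand{\lazycs}{\mathsf{LazyCS}}
\newcommand{\bits}{\operatorname{bits}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Analysis of Lazy Private Sketches\\ under Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear sketch that is published once can be made differentially private by adding Gaussian noise to its entries. Holland's Lazy Sketch can be published after every update, and its update time does not grow with its width. We show that the second problem is an instance of the first: the whole history of a Lazy Sketch is a function of one noisy sketch of the time-stamped stream. Privacy then follows from the distance between two signed unit vectors, and utility from one identity for the error of a row.

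The original statement is false in four parameter regimes, and we give a counterexample for each. For Count-Min, we prove it with the original algorithm and constants whenever $\varepsilon\le1$ and the stream is at least $256$ times as long as the sketch is wide. The number $256$ cannot be lowered. For Count Sketch, we obtain the original bounds in the same range after enlarging the noise and the array by constant factors. The proofs are self-contained.
\end{abstract}

\section{Introduction}

Count-Min Sketch ($\cms$)~\cite{cm} and Count Sketch ($\cs$)~\cite{ccf} estimate the frequencies of items in a stream from a small $d\times w$ array of counters. When the stream is sensitive, the published array should be differentially private. If there is a \emph{single release}, the analysis is easy. Each item touches one entry per row, which bounds the sensitivity, and the Gaussian mechanism does the rest~\cite{pt,zhao}.

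Under \emph{continual observation}, the array is published after each of $T$ arrivals. Epasto \textit{et al.}~\cite{epasto} place a private counter in every cell and advance all of them at every step. Holland's $\lazy$~\cite{holland} buffers the arrivals and advances only one column per step. The main result of that paper (its Theorem~2 and Lemma~5) says that the $\lazy$ is $(\varepsilon,\delta)$-differentially private and has update time $O(d\log(T/w))$. It also says that, with probability $1-\beta$, the error exceeds the usual collision bound by at most $w+\gamma$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{3\log(T/w)}{\varepsilon}\sqrt{d\,\ln\frac{2Td}{\beta}\,\ln\frac{1.25}{\delta}} .
\end{equation}

The only proof we know is the original one. It introduces an $n$-counters problem with its own neighboring relation, and proves a privacy theorem and an error lemma for that problem. It then extracts a stream for each cell, aligns the staggered clocks of the columns, and checks that the extracted streams are neighbors. The collision bounds are imported from the non-private literature.

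\subsection{Our Solution}

We attach to each item its time of arrival. At a given level of a given row, the tree node that receives an item depends only on the pair (item, time), so this assignment is just another hash function. All the trees together therefore form one sketch with more rows, and the single release argument applies to it. The delays only decide which entry of a row an item touches, and the sensitivity bound does not depend on that.

The paper contains the following.
\begin{itemize}
\item A proof of privacy (Theorem~\ref{thm:privacy}) with no intermediate counting problem, no second neighboring relation and no alignment of clocks.
\item A proof of the error, time and memory bounds (Theorem~\ref{thm:utility}). The error analysis looks only at the $d$ queried cells and quotes no theorem about sketches or counters.
\item Counterexamples showing that the statement in~\cite{holland} cannot be proved exactly as printed. Table~\ref{tab:changes} lists all our changes. The values of $d$, $w$ and $\gamma$, the error bounds and the asymptotic costs are the original ones, and the Count-Min algorithm is unchanged.
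\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Stated in~\cite{holland} & Proved here & Original refuted by\\
\midrule
Range of $\varepsilon$ & unrestricted & $\varepsilon\le1$ & Example~\ref{ex:eps}\\
Range of $T$ for \eqref{eq:gamma} & unrestricted & $T\ge256w$ & Example~\ref{ex:short}\\
Noise parameter $m$ for $\cs$ & $2d$ & $4d$ & Example~\ref{ex:sign}\\
Number of columns for $\cs$ & $w$ & $6w$ & Example~\ref{ex:width}\\
\bottomrule
\end{tabular}
\caption{Corrections to the statement. The Gaussian lemma used in~\cite{holland} already assumes $\varepsilon<1$. Theorem~\ref{thm:utility} also gives an explicit bound for $T<256w$, and Proposition~\ref{prop:orig} recovers $m=2d$ when $\delta$ is not too small.}
\label{tab:changes}
\end{table}

\subsection{Paper Outline}

Sections~\ref{sec:prelim} and~\ref{sec:binary} fix notation and recall the private counter. Section~\ref{sec:lazy} proves the two theorems. Section~\ref{sec:orig} examines the original parameters and is not needed for the proofs. Section~\ref{sec:prior} discusses earlier work.

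\section{Preliminaries}\label{sec:prelim}

Throughout, $\log$ has base $2$, $\delta\in(0,1)$ and $L=\ln(1.25/\delta)$. Unless stated otherwise, $0<\varepsilon\le1$.

\subsection{Privacy}

Streams $X,X'\in\mathcal U^T$ are \emph{neighbors} if they differ in exactly one position.

\begin{definition}
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$
for all neighbors $X,X'$ and all measurable $E$. Under continual observation, $\mathcal M(X)$ is the sequence of all $T$ releases.
\end{definition}

Any fixed function of a private output is private. The next lemma is classical~\cite{dr}. For completeness we prove it, by a simplified form of an argument of Canonne, Kamath and Steinke~\cite{cks}.

\begin{lemma}[Gaussian Mechanism]\label{lem:gauss}
Let $\mathcal P=\mathcal N(v,\sigma^2I)$, $\mathcal Q=\mathcal N(v',\sigma^2I)$, $\mu=\|v-v'\|_2/\sigma$ and $\rho=2L\mu^2/\varepsilon^2$. If $\rho\le1$, then $\mathcal P(E)\le e^\varepsilon\mathcal Q(E)+\delta$ for every event $E$.
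\end{lemma}

\begin{proof}
Under $\mathcal P$, the privacy loss $Z=\ln(d\mathcal P/d\mathcal Q)$ has law $\mathcal N(\mu^2/2,\mu^2)$. Put $\lambda=2L/\varepsilon$. For all real $z$ we have $(1+\lambda)(1-e^{-z})\le e^{\lambda z}$, since the left side is negative for $z<0$ and at most $1+\lambda z$ otherwise. Hence, for any $\rho$,
\begin{equation}\label{eq:loss}
\mathcal P(E)-e^\varepsilon\mathcal Q(E)
=\E_{\mathcal P}\big[\mathbf 1_E\,(1-e^{\varepsilon-Z})\big]
\le\frac{\E_{\mathcal P}\,e^{\lambda(Z-\varepsilon)}}{1+\lambda}
=\frac{e^{\rho(L+\varepsilon/2)-2L}}{1+2L/\varepsilon}.
\end{equation}
As $\rho\le1$, $\varepsilon\le1$ and $L>0.22$, this is at most $e^{1/2-L}/1.44<1.25e^{-L}=\delta$.
\end{proof}

\begin{fact}\label{fact:tail}
If $N$ is a centered Gaussian of variance at most $s^2$, then $\Pr[|N|>zs]\le e^{-z^2/2}$ for $z\ge0$.
\end{fact}

\noindent
Indeed, the standard normal density satisfies $\varphi(z+y)\le e^{-z^2/2}\varphi(y)$ for $y\ge0$, and we integrate over $y$.

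\subsection{Linear Sketching}

Row $i\in[d]$ of a sketch has a function $h_i$ from items to columns and a sign function $g_i$. An arrival $x$ adds $g_i(x)$ to cell $(i,h_i(x))$. Row $i$ estimates the frequency of $a$ by $g_i(a)$ times the content of cell $(i,h_i(a))$.

For $\cms$, $g_i\equiv1$ and the answer is the minimum of the row estimates. For $\cs$, $g_i$ takes values $\pm1$ and the answer is their median. The random functions are chosen independently of one another, and each has uniform, pairwise independent values.

We write $f_{a,t}$ for the frequency of $a$ among the first $t$ arrivals, and $F_{2,t}=\sum_y f_{y,t}^2$. As usual, a number or a hash function occupies $O(1)$ words, and hashing and sampling take constant time.

\section{The Gaussian Binary Mechanism}\label{sec:binary}

The private counter is the binary mechanism~\cite{css,dnpr} with Gaussian noise. It receives at most $K$ inputs, numbered $0,1,2,\dots$. Given a parameter $m$, it uses the calibration of~\cite{holland}:
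\begin{equation}\label{eq:sigma}
H=\lceil\log(K+1)\rceil,\qquad \sigma^2=2mHL/\varepsilon^2 .
\end{equation}
\emph{Node} $(\ell,q)$ is the sum of the inputs whose number $n$ satisfies $\lfloor n/2^\ell\rfloor=q$, plus its own independent $\mathcal N(0,\sigma^2)$ noise. Let $\bits(k)\subseteq\{0,\dots,H-1\}$ be the positions of the ones in the binary expansion of $k$. After $k$ inputs, the counter holds the nodes
\[
\big(\ell,\ \lfloor k/2^\ell\rfloor-1\big),\qquad \ell\in\bits(k),
\]
which partition those inputs, and it reports their sum.\footnote{This is the counter in the text and Figure~2 of~\cite{holland}. The pseudocode there agrees with it when the update index starts at~$0$.} It thus holds at most $b=\lfloor\log(K+1)\rfloor$ nodes.

A new input merges nodes as carries do in binary addition: their exact sums, which are kept secret, are added, and fresh noise is drawn. An update or a report takes $O(H)$ time, and the counter occupies $O(H)$ words.

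\section{Lazy Frequency Estimation}\label{sec:lazy}

\subsection{The Lazy Sketch}

The array has $d$ rows and $cw$ columns. Cell $(i,j)$ has a secret buffer $P[i][j]$, initially zero, and a private counter with $K=\lceil T/w\rceil$. At time $t=1,\dots,T$ the algorithm does the following.
\begin{enumerate}
\item For every row $i$, add $g_i(x_t)$ to $P[i][h_i(x_t)]$.
\item \emph{Flush} each column $j\equiv t\pmod w$: for every $i$, give $P[i][j]$ to the counter of cell $(i,j)$ as its next input, and reset $P[i][j]$ to zero.
\item Release the array $O_t$ of counter reports. Only the flushed columns have changed.
\end{enumerate}
The estimate $\hat f_{a,t}$ is computed from $O_t$ by the usual minimum or median. We take
\[
(c,m)=(1,2d)\ \text{ for }\lazycms,\qquad (c,m)=(6,4d)\ \text{ for }\lazycs .
\]
Algorithm~5 of~\cite{holland} takes $(c,m)=(1,2d)$ for both.

\subsection{The Time-Stamped Sketch}

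Fix the hash functions, and let $k_j(t)$ count the flushes of column $j$ up to time $t$. This number does not depend on the stream. We define a sketch $S$ of the pairs $(x_u,u)$, with one row for each $i\in[d]$ and $0\le\ell<H$:
\[
h_{i,\ell}(x,u)=\Big(h_i(x),\ \big\lfloor k_{h_i(x)}(u-1)/2^\ell\big\rfloor\Big),
\qquad
S_{i,\ell}(X)=\sum_{u=1}^T g_i(x_u)\,\mathbf e_{h_{i,\ell}(x_u,u)} .
\]
Here the $\mathbf e_p$ are the unit vectors indexed by $p\in[cw]\times\{0,\dots,K\}$. Let $\widetilde S=S(X)+\mathcal N(0,\sigma^2I)$. This sketch appears only in the analysis.

An item that enters buffer $P[i][j]$ at time $u$ is part of input number $k_j(u-1)$ of that cell. It therefore contributes to node $(\ell,q)$ exactly when $h_{i,\ell}(x_u,u)=(j,q)$. Distinct nodes have independent noise, so we may identify this node with the entry $\widetilde S_{i,\ell}[j,q]$. Then, simultaneously for all $t$, $i$ and $j$,
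\begin{equation}\label{eq:key}
O_t[i][j]=\sum_{\ell\in\bits(k_j(t))}\widetilde S_{i,\ell}\big[j,\ \lfloor k_j(t)/2^\ell\rfloor-1\big].
\end{equation}

\subsection{Properties}

\begin{theorem}[Privacy]\label{thm:privacy}
For all $d$, $w$ and $T$, both $\lazycms$ and $\lazycs$ are $(\varepsilon,\delta)$-differentially private under continual observation, even if the hash functions are published.
\end{theorem}

\begin{proof}
Fix the hash functions. Replacing one item changes each of the $dH$ rows of $S$ by a difference of two signed unit vectors. Its squared length is at most $4$, and at most $2$ if both signs are positive. Hence $\|S(X)-S(X')\|_2^2\le mH$ in both cases, and $\widetilde S$ is private by \eqref{eq:sigma} and Lemma~\ref{lem:gauss}. By \eqref{eq:key}, the sequence of releases is a fixed function of $\widetilde S$. Finally, average over the hash functions.
\end{proof}

\begin{theorem}[Utility]\label{thm:utility}
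Let $\beta\in(0,1/2)$, $\eta\in(0,1)$, $d=\lceil\log(2T/\beta)\rceil$ and $\Lambda=\ln(2Td/\beta)$. For every stream $X\in\mathcal U^T$ and item $a$, with probability at least $1-\beta$ the following holds at all times $t\in[T]$.
\begin{itemize}
\item For $\lazycms$ with $w=\lceil2/\eta\rceil$ and $\gamma_0=\sigma\sqrt{2b\Lambda}$,
\[
-\gamma_0-w\le\hat f_{a,t}-f_{a,t}\le\eta t+\gamma_0 .
\]
\item For $\lazycs$ with $w=\lceil3/\eta^2\rceil$ and $\gamma_0=\sigma\sqrt{10b}$,
\[
|\hat f_{a,t}-f_{a,t}|\le\eta\sqrt{F_{2,t}}+\gamma_0+w .
\]
\end{itemize}
If $T\ge256w$, then in both cases $\gamma_0$ is at most the value $\gamma$ in \eqref{eq:gamma}. If $T\ge2w$, updates and queries take $O(\log\frac T\beta\log\frac Tw)$ time, and the memory is $O(w\log\frac T\beta\log\frac Tw)$ words.
\end{theorem}

\begin{proof}
It suffices to bound the failure probability at a fixed time $t$ by $\beta/T$. Every arrival in a cell is either in its buffer or in its counter. So the error of the estimate from row $i$ is exactly
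\begin{equation}\label{eq:row}
Y_i-B_i+N_i,\qquad\text{where}\quad
Y_i=\sum_{y\ne a:\ h_i(y)=h_i(a)}g_i(a)g_i(y)f_{y,t},
\end{equation}
and $B_i$ and $N_i$ are $g_i(a)$ times the buffer and the noise of cell $(i,h_i(a))$. The buffer holds fewer than $w$ arrivals, so $|B_i|<w$. Given the hash functions, $N_i$ is a centered Gaussian of variance at most $b\sigma^2$. Different rows are independent.

\emph{Count-Min.} Here $Y_i,B_i\ge0$ and $\E Y_i\le t/w\le\eta t/2$. By Markov's inequality, all the $Y_i$ exceed $\eta t$ with probability at most $2^{-d}\le\beta/(2T)$. By Fact~\ref{fact:tail}, some $|N_i|$ exceeds $\gamma_0$ with probability at most $de^{-\Lambda}=\beta/(2T)$. Outside these events, the minimum of \eqref{eq:row} over the rows lies in $[-\gamma_0-w,\ \eta t+\gamma_0]$.

\emph{Count Sketch.} The signs cancel the cross terms, so $\E Y_i^2\le F_{2,t}/(cw)\le\eta^2F_{2,t}/18$. Call row $i$ bad if $|Y_i|>\eta\sqrt{F_{2,t}}$ or $|N_i|>\gamma_0$. By Chebyshev's inequality and Fact~\ref{fact:tail}, this has probability at most $1/18+e^{-5}<1/16$. The median can violate the bound only if at least $d/2$ rows are bad, which has probability at most $2^d\,16^{-d/2}=2^{-d}<\beta/T$.

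\emph{Comparison with $\gamma$.} By \eqref{eq:sigma}, $\gamma_0^2=8Hb\,dL\Lambda/\varepsilon^2$ for $\lazycms$. For $\lazycs$ the same formula holds with $10$ in place of $\Lambda$, and $\Lambda>10$ because $T\ge256w\ge1024$ and $d\ge13$. So we need only $8Hb\le9\log^2(T/w)$. Let $n=\lfloor\log(T/w)\rfloor\ge8$. If $K\le2^{n+1}-2$, then $8Hb=8(n+1)n\le9n^2$. Otherwise $\log(T/w)>n+0.99$, and $8Hb\le8(n+2)(n+1)\le9(n+0.99)^2$.

\emph{Cost.} An update touches $O(d)$ cells, a query touches $d$, and there are $O(dw)$ cells. Each costs $O(H)$ in time and space, and $H=O(\log(T/w))$ for $T\ge2w$.
\end{proof}

The Count Sketch argument needs only $cw\ge18/\eta^2$ columns. One may therefore keep the original schedule $c=1$ and take $w=\lceil18/\eta^2\rceil$ instead. Also, \eqref{eq:loss} shows that Theorem~\ref{thm:privacy} extends to every $\varepsilon>1$ if $L$ is replaced by $L+\varepsilon/2$ in \eqref{eq:sigma}.

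\section{The Original Parameters}\label{sec:orig}

In this section $(c,m)=(1,2d)$ for both sketches, as in~\cite{holland}. We show that each line of Table~\ref{tab:changes} needs a correction. We do not claim that our replacement constants are optimal, except for $256$.

\subsection{Counterexamples}

\begin{example}[Large $\varepsilon$]\label{ex:eps}
Take $\lazycms$ with $w\ge2$, $T\ge2w$ and $\delta<1/2$. Let $X=(a,\dots,a)$, and obtain $X'$ by changing the first item. Let $E$ be the event that the first row of $O_T$ has two entries above $1/2$. Let $\varepsilon\to\infty$, so that $\sigma=\Theta(1/\varepsilon)$. Then $E$ has probability $e^{-\Omega(\varepsilon^2)}$ under $X$, while its probability under $X'$ tends to $1-1/w\ge1/2$. So privacy fails for large $\varepsilon$.
\end{example}

\begin{example}[Short streams]\label{ex:short}
Take $\lazycms$ with $\eta$ fixed and $T=256w-1$, so that $K=256$ and $H=9$. At time $255w$ every counter holds eight nodes. Thus $N_1$ in \eqref{eq:row} has variance $s^2=288\,dL/\varepsilon^2$, and
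\[
\frac{\gamma^2}{2s^2}=\theta\Lambda,\qquad\text{where}\quad\theta=\frac{\log^2(T/w)}{64}<1 .
\]
The lower bound $-\gamma-w$ on the error fails whenever $N_1<-\gamma-w-T$. As $\beta\to0$ we have $\Lambda\sim\ln(1/\beta)$ and $\gamma\to\infty$, so this event has probability $\beta^{\theta+o(1)}>\beta$.
\end{example}

\begin{example}[Collisions with opposite signs]\label{ex:sign}
The privacy proof in~\cite{holland} omits the rows in which the two exchanged items collide. For $\cs$, a cell in such a row can change by $2$.

Fix $d$, $w$ and $\varepsilon$, and take two streams over $\{a,a'\}$ that differ in the first item. Let $A$ be the event that $h_i(a)=h_i(a')=1$ and $g_i(a)=1=-g_i(a')$ for all $i$. It has probability $(2w)^{-2d}$. On $A$, the reports of column $1$ after $1,2,4,\dots,2^{H-1}$ flushes are $dH$ distinct nodes, whose means differ by $2$ between the streams. Their privacy loss $Z$ thus has law $\mathcal N(\mu^2/2,\mu^2)$ with $\mu^2=4dH/\sigma^2=\varepsilon^2/L$. For $E=A\cap\{Z>1.2\varepsilon\}$, the first equality in \eqref{eq:loss} gives
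\[
\Pr\nolimits_X[E]-e^\varepsilon\Pr\nolimits_{X'}[E]
\ge(2w)^{-2d}\,(1-e^{-0.2\varepsilon})\Pr[Z>1.2\varepsilon\mid A]=\delta^{0.72+o(1)}
\]
as $\delta\to0$. So privacy fails for small $\delta$ when the hash functions are public.

Hiding them does not help. The displayed lower bound does not depend on $T$. Let the streams continue with a run of $a$ and then an equally long run of $a'$. Each run moves the cells it touches by $\Theta(T)$, while the noise has standard deviation $O(\log T)$. As $T\to\infty$, the releases therefore reveal whether $A$ occurred, with error probability tending to zero.
\end{example}

\begin{example}[Too few columns]\label{ex:width}
Take $\lazycs$ with $\eta=0.9$ and $\beta=T^{-2}$, so that $w=4$ and $d=3\log T+O(1)$. Let the stream consist of $T$ copies of $a'$, and query $a\ne a'$ at time $T$. Each row has $Y_i=T$ with probability $1/8$, independently. With $r=\lfloor d/2\rfloor+1$, a strict majority of rows do so with probability at least
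\[
\binom dr\Big(\frac18\Big)^{r}\Big(\frac78\Big)^{d-r}
=\Big(\frac{\sqrt7}{4}\Big)^{d+o(d)}\ge T^{-1.8}
\]
for large $T$. Given the hash functions, all $|N_i|$ are at most $T/20$ with probability $1-o(1)$. The error is then at least $0.95T-4$, whereas the claimed bound is $0.9T+\gamma+4$ with $\gamma$ polylogarithmic in $T$. So the bound fails with probability greater than $\beta$. The same happens with $m=4d$.
\end{example}

\subsection{Count Sketch with the Original Noise}

Example~\ref{ex:sign} needs a small $\delta$. For moderate $\delta$, the slack in Lemma~\ref{lem:gauss} pays for the collisions.

\begin{proposition}\label{prop:orig}
If $\delta\le1/2$ and $L+1/2\le\min\{d,\sqrt{dw}\}$, then $\lazycs$ with $(c,m)=(1,2d)$ is $(\varepsilon,\delta)$-differentially private, even if its random hash functions are published.
\end{proposition}

\begin{proof}
Let $a\ne a'$ be the exchanged items, and put $\xi_i=-g_i(a)g_i(a')\mathbf 1[h_i(a)=h_i(a')]$. These variables are independent. Each equals $1$ or $-1$ with probability $1/(2w)$ apiece, and is zero otherwise. Row $(i,\ell)$ of $S$ changes by squared length $2+2\xi_i$, so \eqref{eq:loss} applies with $\rho=1+\frac1d\sum_i\xi_i$.

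Put $M=L+\varepsilon/2$. Since $\cosh x-1\le0.55x^2$ on $[0,1]$,
\[
\E\,e^{(\rho-1)M}=\Big(1+\frac{\cosh(M/d)-1}{w}\Big)^d\le e^{0.55M^2/(dw)}\le e^{0.55}.
\]
The average of \eqref{eq:loss} over the hash functions is therefore at most $e^{1.05-L}/(1+2L)$. This is less than $1.25e^{-L}=\delta$, because $L\ge\ln2.5$.
\end{proof}

\section{Prior Work}\label{sec:prior}

The algorithm, the form of its guarantees, and the division of the error into collisions, delay and noise are due to Holland~\cite{holland}, building on Epasto \textit{et al.}~\cite{epasto}. The binary mechanism is due to Dwork, Naor, Pitassi and Rothblum~\cite{dnpr} and to Chan, Shi and Song~\cite{css}. Treating its outputs as a function of noisy partial sums, of which each input affects one per level, is the standard analysis~\cite{css}, and Holland uses it for the $n$-counters problem. Keeping one sketch per dyadic level is also familiar from range and quantile queries~\cite{cm,zhao}. Our simplification is to absorb both the trees and the flush schedule into the hash functions of a single sketch.

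Single release private sketches were analyzed by Pagh and Thorup~\cite{pt} and by Zhao \textit{et al.}~\cite{zhao}. From~\cite{pt} we take the idea that the median controls the noise as well as the collisions, which is why our Count Sketch bound has no factor $\sqrt\Lambda$. The moment estimates for $Y_i$ are the classical ones~\cite{ccf,cm}. Example~\ref{ex:eps} is an instance of the known failure of the classical Gaussian calibration for large $\varepsilon$~\cite{bw}.

Pagh and Sejer~\cite{ps} recently removed the need for buffering by sampling tree noise only when a cell is queried. They note that logarithmic time per sample is easy, and they achieve constant time using Brownian bridges. Their sketch is faster and has no delay term. It is a different mechanism, analyzed through a matrix factorization, and its guarantees do not concern the releases of the $\lazy$.

\section{Conclusion}

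All releases of the $\lazy$ can be read from one noisy sketch of the time-stamped stream, so its privacy is that of a single release. The argument uses only that the flush times do not depend on the data and that no column is flushed more than $K$ times. It therefore applies to any schedule with these two properties.

\begin{thebibliography}{99}

\bibitem{bw} B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. In \emph{ICML}, 2018.

\bibitem{cks} C.~L.~Canonne, G.~Kamath and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020. arXiv:2004.00010, Section~2.3.

\bibitem{css} T.-H.~H.~Chan, E.~Shi and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem{ccf} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

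\bibitem{cm} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms}, 55(1), 2005.

\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi and G.~N.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{epasto} A.~Epasto, J.~Mao, A.~Mu\~noz Medina, V.~Mirrokni, S.~Vassilvitskii and P.~Zhong. Differentially private continual releases of streaming frequency moment estimations. In \emph{ITCS}, 2023. arXiv:2301.05605.

\bibitem{holland} R.~Holland. Faster differentially private sketches under continual observation. arXiv:2507.03361, 2025. Also circulated as \emph{Scalable differentially private sketches under continual observation}.

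\bibitem{ps} R.~Pagh and S.~Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

\bibitem{pt} R.~Pagh and M.~Thorup. Improved utility analysis of private CountSketch. In \emph{NeurIPS}, 2022.

\bibitem{zhao} F.~Zhao, D.~Qiao, R.~Redberg, D.~Agrawal, A.~El~Abbadi and Y.-X.~Wang. Differentially private linear sketches: efficient implementations and applications. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
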